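\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Lap}{Lap}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\hS}{\widehat S}

\title{Online Differentially Private Synthetic Data with Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

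\begin{document}

\begin{abstract}
We determine how accurately one can maintain $\e$-differentially private synthetic data for a dataset in $[0,1]^d$ that changes by insertions and deletions. For a dataset of about $n$ points undergoing $T\ge 2n$ updates, the minimax error in the 1-Wasserstein distance is of order
$\min\{1,(\log(T/n)/(\e n))^{1/d}\}$
for every $d\ge3$. The same holds for $d=2$ up to a factor $O((\log\log T)^{3/2})$. The upper bound is attained in polynomial time with an infinite time horizon. It rests on a new private counter for streams with increments and decrements, whose error is $\alpha S_t+O(\log(t)/(\alpha\e))$, where $S_t$ is the current count. The counter reads $S_t$ off the frequency with which a sparse vector test restarts. It beats the Binary Mechanism when the count is small, and the better of the two has the optimal additive term for every sufficiently small $\alpha$.
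\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP) limits what the output of an algorithm can reveal about one person's record \cite{DR}. A convenient form of private output is a synthetic dataset. Once it is published, analysts can apply their usual methods to it at no further cost in privacy.

A dataset that changes has to be published repeatedly. He, Vershynin and Zhu \cite{HVZ24} showed how to do this, with guarantees for all Lipschitz queries, when records only arrive. But records also leave: patients are discharged, vehicles go off duty, and users ask to be erased. A dataset of moderate size can then have a very long history, and the noise that protects former records competes with the signal from present ones. This paper determines the cost of that history.

\subsection{Continual release model}
In the continual release model \cite{DNPR,CSS}, an algorithm answers after every update, and the whole sequence of answers must be private. The basic task is to maintain a count. The Binary Mechanism of \cite{DNPR,CSS} does this for $T$ steps with root mean square error $O(\e^{-1}\log^{3/2}T)$. Harrison and Leeman \cite{HL} recently proved that this is optimal. Optimality for the maximum error was proved in \cite{BDL,HL}.

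A fine partition of a dataset has many cells with few points, so small counts matter most for synthetic data. For a stream with $N$ nonzero updates, the sparse counting algorithm of \cite{DNRR} has error $O(\e^{-1}(\log T+\log^{3/2}N))$, and this is the main tool in \cite{HVZ24}. With deletions, a count can stay small while $N$ is of order $T$. The sparse bound then gives no improvement over the Binary Mechanism.

\subsection{Differentially private synthetic data}
Closeness in the 1-Wasserstein distance $W_1$ means that all Lipschitz statistics are preserved at once. For a static set of $n$ points in $[0,1]^d$ with $d\ge 2$, the optimal error of $\e$-DP synthetic data is of order $(\e n)^{-1/d}$ \cite{BSV,HVZ23}. For a stream of insertions, \cite{HVZ24} obtained error $O(\log(t)(\e t)^{-1/d})$ at time $t$ and conjectured that the logarithmic gap between online and offline release is necessary.

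\subsection{Main results}
We equip $[0,1]^d$ with the $\ell_\infty$-norm. At each time, a point is inserted, a point is deleted, or nothing happens. A stream is \emph{valid} if it only deletes points that are present. We write $\cX_t$ for the dataset at time $t$, $n_t$ for its size, and $\mu_{\cX_t}$ for its empirical measure. All implied constants in this paper are absolute.

\begin{theorem}[Synthetic data with deletions]\label{thm:main}
Let $d\ge2$, $0<\e\le1$ and $n\ge1$, and put $L_t=\log(e+t/n)$.
\begin{enumerate}[(a)]
\item There is an $\e$-DP online algorithm with infinite time horizon that outputs $n$ points $\cY_t\subset[0,1]^d$ at each time $t$. For every valid stream and every $t$ with $n_t\ge n$,
\begin{equation}\label{eq:main}
\E W_1(\mu_{\cX_t},\mu_{\cY_t})\lesssim
\begin{cases}
\big(\frac{L_t}{\e n}\big)^{1/d}, & d\ge3,\\[4pt]
\log^{3/2}(eL_t)\,\big(\frac{L_t}{\e n}\big)^{1/2}, & d=2.
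\end{cases}
\end{equation}
\item Let $T\ge 2n$. For every $\e$-DP online algorithm that outputs probability measures $\nu_t$ on $[0,1]^d$, there are a valid stream and a time $t\le T$ with $n\le n_t\le2n$ such that
\[
\E W_1(\mu_{\cX_t},\nu_t)\gtrsim\min\Big\{1,\Big(\frac{L_T}{\e n}\Big)^{1/d}\Big\}.
\]
\end{enumerate}
\end{theorem}

Thus, for $d\ge3$, turning a dataset over $T/n$ times has the same effect as dividing the privacy budget by $\log(T/n)$. Each step of the algorithm takes $O(dn+\e n\log^2n)$ operations, however long the stream is.

\begin{remark}\label{rem:insert}
When $t\lesssim n$, \eqref{eq:main} is the offline rate. A doubling argument then gives error $O((\e t)^{-1/d})$ at all times for streams of insertions, so the conjecture of \cite{HVZ24} is false; see Section~\ref{sec:insert}. This by-product comes from batching the updates and does not need our new counter. Part (b) shows that a logarithmic gap does appear once deletions are allowed.
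\end{remark}

The main ingredient is a substitute for sparse counting that tolerates deletions. Its error depends on the current count, however much the count has fluctuated before.

\begin{theorem}[Counting with deletions]\label{thm:count}
Let $0<\e\le 1$ and $0<\alpha\le1$. Consider streams with entries in $\{-1,0,1\}$ whose partial sums $S_t$ are nonnegative.
\begin{enumerate}[(a)]
\item There is an $\e$-DP online algorithm whose outputs satisfy, for every such stream and every $t\ge1$,
\[
\|\hS_t-S_t\|_{L^2}\le\alpha S_t+\frac{C\log(2t)}{\alpha\e}.
\]
\item Let $\alpha\le\alpha_0$ and $T\ge32/\e^2$. If an $\e$-DP online algorithm satisfies $\|\hS_t-S_t\|_{L^2}\le\alpha S_t+A$ for all such streams and all $t\le T$, then
\[
A\gtrsim\frac{\log T}{\e}\,\min\Big\{\frac1\alpha,\sqrt{\log T}\Big\}.
\]
\end{enumerate}
Here $C$ and $\alpha_0$ are positive absolute constants.
\end{theorem}

The first term in the minimum is attained by part (a), and the second by the Binary Mechanism. If the count is known to be at most $k$, optimizing $\alpha$ gives error $O(\sqrt{k\log T/\e}+\log T/\e)$. This improves on the Binary Mechanism whenever $k\ll\e^{-1}\log^2T$.

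The counter is built from a procedure that we call an \emph{alarm}. An alarm follows the net change of the count since it last rang. It rings when this change falls below a noisy threshold, and then it starts afresh. Every update is seen by only one threshold test, so the privacy cost does not grow with time. Since an alarm forgets the count at each restart, it might seem to carry no information about it. However, for a suitably skewed threshold distribution, \emph{the probability of ringing at time $t$ is an exponential function of $S_t$ alone}, up to a small error. The count is then recovered from the fraction of independent alarms that ring.

The lower bound for synthetic data does not follow directly from lower bounds for one counter. The Wasserstein error is an average over cells, so an algorithm may be wrong in the few cells that changed recently. This is why insertions cost no logarithm. We construct a stream of clusters whose lifetimes are spread over all time scales. A planted cluster that is never deleted looks, at every age, like an ordinary cluster of that age. An accurate online algorithm must therefore respond to it at most time scales, and in doing so it reveals too much about its arrival time.

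As in \cite{HVZ24}, accuracy is measured at each fixed time, for a stream fixed in advance. We do not close the gap for $d=2$, and we do not treat $d=1$. Our algorithm also takes the size $n$ as a parameter. We do not know whether the same rate can be attained for all sizes simultaneously.

\subsection*{Comparison to previous results}
Our model is the fully dynamic model of Qiu and Yi \cite{QY}. They convert static mechanisms for linear queries into dynamic ones at a polylogarithmic loss. For a single count, their bound is the sparse bound above, with $N$ counting both insertions and deletions. Kumar, Strohmer and Vershynin \cite{KSV} give a streaming generator of spatial synthetic data that allows points to be removed. To our knowledge, no sharp Wasserstein rate was known with deletions. Even with our batching, using the Binary Mechanism in every cell would give $L_t^{3/2}$ in place of $L_t$.

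Multiplicative error was used in \cite{ACS,LWY} to obtain polylogarithmic additive error for other statistics under continual release. Theorem~\ref{thm:count} shows that it also helps for counting with deletions, and by exactly how much.

Several ingredients come from earlier work. The use of hierarchical noisy counts follows \cite{HVZ23,HVZ24}, and horizons that grow by squaring appear in \cite{QY}. Restarting the sparse vector technique \cite{DNRRV} on consecutive segments is the private partitioning step of \cite{DNRR}. The privacy proof for an alarm is the usual one for monotone queries \cite{LSL}. On constant input, an alarm is a discrete-time form of Bouchaud's trap model \cite{Bou}. What is new is that the restart times alone determine the count (Lemma~\ref{lem:law}).

In the lower bound, decoding along a tree path goes back to \cite{GKKMW}. We use the four-ary version and the variance decomposition of \cite{HL}; see also \cite{BDL}. The hard streams in \cite{HL} have large counts. Our contribution there is a distribution with small counts, and the use of the online restriction to transfer accuracy from it to the planted stream.

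\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:alg} presents the algorithm and its subroutines. The two parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:time} treats the running time. Appendix~\ref{sec:app} deduces Theorem~\ref{thm:count}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}
A \emph{stream} is a sequence $u=(u_1,u_2,\dots)$ in which each $u_t$ is $0$, $\delta_x$ or $-\delta_x$ for some $x\in[0,1]^d$. We identify $\cX_t$ with the measure $u_1+\dots+u_t$. The stream is valid if $\cX_t\ge0$ for all $t$, and then $\mu_{\cX_t}=\cX_t/n_t$ whenever $n_t>0$. In a counting stream, $u_t\in\{-1,0,1\}$.

\begin{definition}[Neighboring streams]
Two streams are neighbors if one is obtained from the other by replacing a single update with $0$.
\end{definition}

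\begin{definition}[Differential privacy]
An algorithm $\cA$ is $\e$-DP if $\P(\cA(u)\in G)\le e^\e\,\P(\cA(u')\in G)$ for all neighbors $u,u'$ and all measurable sets $G$ of output sequences.
\end{definition}

We use composition, group privacy and post-processing in their standard forms \cite{DR}. Our algorithms are private on all streams, valid or not. In particular, removing a record together with its later deletion costs at most $2\e$. Our lower bounds only compare valid streams that differ by insertions which are never deleted.

\subsection{Online synthetic data generation}
An algorithm is \emph{online} if, for each $t$, the joint law of its first $t$ outputs depends only on $u_1,\dots,u_t$. Datasets are multisets. Synthetic datasets released at different times need not be related.

\subsection{Wasserstein distance}
For probability measures $\mu,\nu$ on $[0,1]^d$, the distance $W_1(\mu,\nu)$ is the infimum of $\E\|X-Y\|_\infty$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. It is jointly convex in $(\mu,\nu)$.

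\subsection{Laplace noise and counting subroutines}
The distribution $\Lap(b)$ has density $e^{-|z|/b}/(2b)$. Our counting subroutines receive an initial count $a_0\in\mathbb R$ and then increments $a_1,\dots,a_H\in\mathbb R$, one per round. We write $S_t=a_0+\dots+a_t$.

A subroutine has \emph{privacy costs} $(\e_0,\e_1)$ if the following holds for all inputs. Changing $a_0$ by at most $1$ changes the probability of every event by a factor of at most $e^{\e_0}$. Changing one other $a_s$ by at most $1$ changes it by a factor of at most $e^{\e_1}$.

\begin{lemma}[Binary Mechanism \cite{DNPR,CSS}]\label{lem:binary}
Let $M\ge\max(2,\log H)$. There is an online subroutine with privacy costs $(\e/M,\e)$ and nonnegative outputs such that $\|\hS_t-S_t\|_{L^2}\lesssim M^{3/2}/\e$ whenever $S_t\ge0$.
\end{lemma}

\begin{proof}
Add $\Lap(M/\e)$ to $a_0$. Add independent $\Lap((1+\log_2H)/\e)$ noise to the sum of the increments over each dyadic interval contained in $\{1,\dots,H\}$. An increment lies in at most $1+\log_2H$ such intervals, and a prefix is a disjoint union of at most that many. Output the positive part of the resulting estimate.
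\end{proof}

\section{Online synthetic data with deletions}\label{sec:alg}

\subsection{Dyadic partition}
Let $\cQ_j$ be the partition of $[0,1]^d$ into $2^{dj}$ dyadic cubes of side $2^{-j}$, with boundaries assigned so that the partitions are nested. These cubes form a tree in which each cube has $2^d$ children. When the tree is cut at depth $J$, a cube in $\cQ_j$ has \emph{height} $\ell=J-j$.

\subsection{Main algorithm}
Put $t_0=0$ and $t_i=n2^{2^i}$ for $i\ge1$. Epoch $i$ is the time interval $(t_{i-1},t_i]$. In this epoch, let
\[
L=2^i,\qquad \Lambda=\begin{cases}1,&d\ge3,\\ \log_2L,&d=2.\end{cases}
\]
Let $J$ be the largest nonnegative integer such that
\begin{equation}\label{eq:J}
2^{dJ}\le\frac{\e n}{L\Lambda},
\end{equation}
and let $J=0$ if there is none. For each height $0\le\ell<J$, define
\begin{gather*}
w_\ell=\lceil n4^{-\ell}\rceil,\qquad H_\ell=1+4^\ell2^L,\qquad
r_\ell=2^{10+\ell\min(d,3)},\qquad M_\ell=L+5\ell+11,\\
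\e_\ell=\begin{cases}\e/(4\Lambda),&\text{if $d=2$ and $\ell<\Lambda$},\\
\e/(8(\ell+1)^2),&\text{otherwise}.\end{cases}
\end{gather*}
Here $w_\ell$ is a batch length and $H_\ell$ bounds the number of rounds in the epoch. These choices satisfy
\begin{equation}\label{eq:params}
\sum_\ell\e_\ell\le\frac\e2,\qquad M_\ell\ge\log(r_\ell H_\ell),\qquad L\le M_\ell\lesssim(\ell+1)L.
\end{equation}

\begin{algorithm}[ht]
\caption{Online synthetic data with deletions}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Privacy budget $\e$, size $n$, and a stream $u$.
\For{each epoch $i=1,2,\dots$}
\State \textbf{(New subroutines)} For each $Q\in\cQ_1\cup\dots\cup\cQ_J$, of height $\ell$, start a counter $\cA_Q$ with $a_0=\cX_{t_{i-1}}(Q)$ and feed it $a_1=0$. The counter is Algorithm~\ref{alg:count} with parameters $(\e_\ell,r_\ell,M_\ell,H_\ell)$ and $K=t_i$. If $d=2$ and $\ell\ge\Lambda$, use Lemma~\ref{lem:binary} with $(\e_\ell,M_\ell,H_\ell)$ instead.
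\For{$t=t_{i-1}+1,\dots,t_i$}
\State \textbf{(Counting)} For each $\ell$ such that $w_\ell$ divides $t-t_{i-1}$, and each $Q$ of height $\ell$, feed $\cX_t(Q)-\cX_{t-w_\ell}(Q)$ to $\cA_Q$.
\State \textbf{(Consistency)} Let $\hS_Q$ be the latest output of $\cA_Q$. Turn these numbers into a probability measure $\nu_t$ as in Lemma~\ref{lem:consistency}.
\State \textbf{(Output)} Round $\nu_t$ to $n$ points $\cY_t$ as in Lemma~\ref{lem:round}.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For $d\ge3$, the depth is chosen so that $n$ points give at least $L/\e$ points per smallest cube on average. Constant relative accuracy is enough for those cubes. Larger cubes need better relative accuracy, but they also contain more points.

\subsection{Alarms}
Fix $M\ge2$, put $p=1/M$, and define
\[
h(\xi)=\min(1,e^{-\xi}),\qquad g(\xi)=p(1-p)\,e^{p\xi}h(\xi),\qquad
\kappa=\frac1{2e(1-p)}\in\Big[\frac1{2e},\frac1e\Big].
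\]
Since $\int e^{p\xi}h(\xi)\,\dd\xi=\frac1p+\frac1{1-p}$, the function $g$ is a probability density. Its left tail has scale $M$, and its right tail has scale at most $2$.

\begin{algorithm}[ht]
\caption{Alarm}\label{alg:alarm}
\begin{algorithmic}
\State \textbf{Input:} Parameters $\eta>0$ and $M\ge2$, and numbers $a_0,\dots,a_H$.
\State \textbf{Initialization:} Set the hidden state $\xi\gets M+\eta a_0+\Lap(M)$.
\For{$t=1,\dots,H$}
\State \textbf{(Shift)} Set $\xi\gets\xi+\eta a_t$.
\State \textbf{(Ring)} With probability $h(\xi)$, output $b_t=1$ and replace $\xi$ by a fresh sample from $g$. Otherwise output $b_t=0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alarmprivacy}
Algorithm~\ref{alg:alarm} has privacy costs $(\eta/M,\eta)$.
\end{lemma}

\begin{proof}
The number $a_0$ enters only through the center of a Laplace variable of scale $M$. This gives the first cost.

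For the second, fix an output string $b$ and cut $\{1,\dots,H\}$ into segments after each $1$. The probability of $b$ is a product over the segments. The factor belonging to a segment $[v,w]$ is
\[
P=\int f(\xi)\,h(\xi+\eta D_w)^{b_w}\prod_{t\in[v,w]:\,b_t=0}\big(1-h(\xi+\eta D_t)\big)\,\dd\xi,
\qquad D_t=a_v+\dots+a_t.
\]
Here $f$ is the initial density if $v=1$, and $f=g$ otherwise. The functions $\log f$ and $\log h$ are $1$-Lipschitz, and $h$ is nonincreasing.

Increase $a_s$ by $\delta\in[0,1]$. Only the factor with $s\in[v,w]$ changes. Call its new value $P'$. The new partial sums satisfy $D_t\le D_t'\le D_t+\delta$ and $D_w'=D_w+\delta$.

No term $1-h$ decreases, and the term $h$ decreases by a factor of at most $e^\eta$. Hence $P'\ge e^{-\eta}P$. In the other direction, replacing every $D_t'$ by $D_t+\delta$ can only increase $P'$. After the substitution $\zeta=\xi+\eta\delta$, the result is the integral defining $P$ with $f(\zeta-\eta\delta)$ in place of $f(\zeta)$. Hence $P'\le e^\eta P$.
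\end{proof}

The next lemma is the key to all our upper bounds.

\begin{lemma}\label{lem:law}
Put $q_t=\kappa e^{-\eta S_t/M}$. If $S_1,\dots,S_t\ge0$, then
\[
q_t-te^{-M}\le\P(b_t=1)\le q_t.
\]
\end{lemma}

\begin{proof}
Consider the infinite measures
\[
\lambda_s(\dd\xi)=\frac p2\,e^{p(\xi-M-\eta S_s)}\,\dd\xi,\qquad s\ge0.
\]
The Shift step of round $s$ carries $\lambda_{s-1}$ to $\lambda_s$. The Ring step removes the measure $h\lambda_s$ and returns the same mass with distribution $g$. But the definitions give
\[
h(\xi)\,\lambda_s(\dd\xi)=q_s\,g(\xi)\,\dd\xi.
\]
So the Ring step preserves $\lambda_s$, and the mass that rings is $q_s$. Write $\P_\xi$ for the law of the alarm with initial state $\xi$. By induction on the rounds and Tonelli's theorem,
\begin{equation}\label{eq:exact}
\int\P_\xi(b_t=1)\,\lambda_0(\dd\xi)=q_t.
\end{equation}

In the variable $z=\xi-M-\eta S_0$, the measure $\lambda_0$ has density $\frac p2e^{pz}$, and the true initial law has density $\frac p2e^{-p|z|}$. They agree for $z\le0$, and the first is larger for $z>0$. This proves the upper bound.

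For the lower bound, start the alarm from some $z>0$. Until it first rings, its state after the Shift step of round $s$ is $z+M+\eta S_s\ge z+M$. Hence it rings at least once by round $t$ with probability at most $te^{-z-M}$. By \eqref{eq:exact},
\[
q_t-\P(b_t=1)\le\int_0^\infty\frac p2\,e^{pz}\,te^{-z-M}\,\dd z=\frac{p}{2(1-p)}\,te^{-M}\le te^{-M}.\qedhere
\]
\end{proof}

\subsection{Noisy online count}
An alarm is informative about counts up to order $M/\eta$. Algorithm~\ref{alg:count} runs groups of alarms for geometrically increasing ranges, and uses the first group in which enough alarms ring. We write $\log_+=\max(\log,0)$.

\begin{algorithm}[ht]
\caption{Counting with deletions}\label{alg:count}
\begin{algorithmic}
\State \textbf{Input:} Budget $\e$, horizon $H$, an integer $r\ge2^{10}$, a number $M\ge\log(rH)$, a bound $K$ on the counts, and numbers $a_0,\dots,a_H$.
\State \textbf{Initialization:} Put $\eta_i=2^{-i-1}\e/r$, $k_i=M/\eta_i$ and $\tau=\kappa e^{-2}$. Let $I\ge0$ be the least index with $k_I\ge K$. For each $0\le i\le I$, start a group of $r$ alarms with parameters $(\eta_i,M)$ and initial count $a_0$. All alarms are independent.
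\For{$t=1,\dots,H$}
\State Feed $a_t$ to every alarm. Let $F_i$ be the fraction of group $i$ that rings.
\State \textbf{(Output)} Let $i^*$ be the least $i$ with $F_i\ge\tau$, and output $\hS_t=k_{i^*}\log_+(\kappa/F_{i^*})$. If there is no such $i$, output $\hS_t=0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:count}
Algorithm~\ref{alg:count} has privacy costs $(\e/M,\e)$. If $1\le t\le H$ and $S_1,\dots,S_t\in[0,K]$, then
\[
\|\hS_t-S_t\|_{L^2}\lesssim\frac{S_t}{\sqrt r}+\frac{\sqrt r\,M}{\e}.
\]
\end{proposition}

\begin{proof}
Privacy follows from Lemma~\ref{lem:alarmprivacy} and composition, because $\sum_ir\eta_i\le\e$.

Fix $t$ and drop it from the notation. For group $i$, put $q_i=\kappa e^{-S/k_i}$, so that $S=k_i\log(\kappa/q_i)$. Since $He^{-M}\le1/r$, Lemma~\ref{lem:law} gives $0\le q_i-\E F_i\le\min(q_i,1/r)$. Also $\operatorname{Var}F_i\le q_i/r$. Therefore
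\begin{equation}\label{eq:F}
\E(F_i-q_i)^2\le 2q_i/r.
\end{equation}
We claim that on the event $F_i\ge\tau$,
\begin{equation}\label{eq:invert}
\big|k_i\log_+(\kappa/F_i)-S\big|\le\frac2\tau\max(k_i,S)\,|F_i-q_i|.
\end{equation}
If $q_i\ge\tau/2$, this holds because $\log$ is $(2/\tau)$-Lipschitz on $[\tau/2,\infty)$ and $S\ge0$. If $q_i<\tau/2$, then $S>2k_i$, while the estimate lies in $[0,2k_i]$. The left side is then at most $S$, and $|F_i-q_i|\ge\tau/2$. This proves the claim.

Let $i_0\le I$ be the least index with $k_{i_0}\ge S$. Then $k_{i_0}\le\max(k_0,2S)$. For $i<i_0$ we have $S/k_i>2^{i_0-1-i}$, so \eqref{eq:F} and \eqref{eq:invert} give
\[
\sum_{i<i_0}\E\big[(\hS-S)^2\one_{\{i^*=i\}}\big]\lesssim\frac{S^2}r\sum_{j\ge0}e^{-2^j}\lesssim\frac{S^2}r.
\]

For $i\ge i_0$ we have $q_i\ge\kappa/e\ge2\tau$. By \eqref{eq:F} and Markov's inequality,
\[
\P(F_i<\tau)\le\frac8{rq_i}\le\frac{128}r\le\frac18.
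\]
The event $i^*=i$ requires $F_j<\tau$ for all $i_0\le j<i$, and the groups are independent. Hence
\[
\sum_{i\ge i_0}\E\big[(\hS-S)^2\one_{\{i^*=i\}}\big]\lesssim\sum_{i\ge i_0}8^{-(i-i_0)}\frac{k_i^2}r\lesssim\frac{k_{i_0}^2}r.
\]
Finally, $i^*$ fails to exist with probability at most $128/r$, and the error is then $S$. Altogether, $\E(\hS-S)^2\lesssim(S^2+k_0^2)/r$, where $k_0=2rM/\e$.
\end{proof}

\subsection{Consistency}
The next lemma is a form of the standard multiscale bound for $W_1$; compare \cite{WB,HVZ23}.

\begin{lemma}\label{lem:consistency}
Let $\hS_Q\ge0$ be given for all $Q\in\cQ_1\cup\dots\cup\cQ_J$. Descend from the root to depth $J$, choosing each child $Q$ with probability proportional to $\hS_Q$, or uniformly if these numbers vanish for all children. Let $\nu$ be the law of the center of the final cube. Then for every measure $\pi$ on $[0,1]^d$ of total mass $N\in(0,\infty)$,
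\[
W_1(\pi/N,\nu)\le2^{-J}+\frac2N\sum_{j=1}^J2^{-j}\sum_{Q\in\cQ_j}|\hS_Q-\pi(Q)|.
\]
\end{lemma}

\begin{proof}
For nonnegative vectors $y\ne0$ and $z$, the total variation distance between their normalizations is at most $\|y-z\|_1/\|y\|_1$. If $z=0$, the bound equals $1$ and holds for the uniform choice.

The cubes containing a sample from $\pi/N$ form a second random descent. Couple the two descents optimally at each step for as long as they agree. The probability that both visit $P\in\cQ_{j-1}$ and then separate is at most $N^{-1}\sum_Q|\hS_Q-\pi(Q)|$, where $Q$ runs over the children of $P$. In that case the endpoints are within distance $2^{1-j}$. If the descents never separate, the endpoints are within distance $2^{-J}$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $d\ge2$ and $2^{dJ}\le n$. For every probability measure $\nu$ on $[0,1]^d$, there is a dataset $\cY$ of $n$ points with $W_1(\nu,\mu_\cY)\le5\cdot2^{-J}$.
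\end{lemma}

\begin{proof}
List $\cQ_J$ in depth-first order, and let $c_k$ be the $\nu$-mass of the first $k$ cubes. Place $\lfloor nc_k\rfloor-\lfloor nc_{k-1}\rfloor$ points at the center of the $k$-th cube. A cube $Q$ of depth at most $J$ is a union of consecutive cubes in the list, so $|\mu_\cY(Q)-\nu(Q)|\le1/n$. Lemma~\ref{lem:consistency}, with $\pi=\nu$ and $\hS_Q=\mu_\cY(Q)$, bounds the distance by $2^{-J}+\frac2n\sum_{j=1}^J2^{(d-1)j}\le5\cdot2^{-J}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}

\subsection{Privacy}

\begin{proposition}
Algorithm~\ref{alg:main} is $\e$-DP.
\end{proposition}

\begin{proof}
The epochs, cubes and batches do not depend on the data. The counters are independent, and the synthetic data is a function of their outputs.

Consider an update in epoch $i$. It concerns one cube at each height. In epoch $i$, it changes at most one increment of each of those cubes, by $1$. By \eqref{eq:params}, this costs at most $\sum_\ell\e_\ell\le\e/2$. In a later epoch $i'$, it changes only initial counts. This costs at most $\sum_\ell\e_\ell/M_\ell\le2^{-i'}\e/2$. The total over all epochs is at most $\e$.

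This proves the privacy inequality for events that depend on finitely many outputs. The monotone class theorem extends it to all events.
\end{proof}

\subsection{Accuracy}
Fix a valid stream and a time $t$ in epoch $i$ with $n_t\ge1$. We prove that
\begin{equation}\label{eq:general}
\E W_1(\mu_{\cX_t},\mu_{\cY_t})\lesssim\Big(1+\frac n{n_t}\Big)\,\Lambda\,\Big(\frac{L\Lambda}{\e n}\Big)^{1/d}.
\end{equation}
Either $L=2$ or $t/n>2^{L/2}$, so $L\le3L_t$. Thus \eqref{eq:general} implies \eqref{eq:main}.

The maximality of $J$ gives $2^{-J}\le2(L\Lambda/(\e n))^{1/d}$. It therefore suffices to bound the error by a constant times $(1+n/n_t)\Lambda2^{-J}$. This is trivial if $J=0$, so assume $J\ge1$. Then \eqref{eq:J} holds. Put
\[
\Delta_\ell=\sum_{Q\in\cQ_{J-\ell}}\E|\hS_Q-\cX_t(Q)|.
\]
Lemmas~\ref{lem:consistency} and~\ref{lem:round} give
\begin{equation}\label{eq:sum}
\E W_1(\mu_{\cX_t},\mu_{\cY_t})\lesssim2^{-J}\Big(1+\frac1{n_t}\sum_{\ell=0}^{J-1}2^\ell\Delta_\ell\Big).
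\end{equation}

The counters of height $\ell$ were last updated at most $w_\ell-1\le n4^{-\ell}$ steps ago. The updates since then contribute at most $n4^{-\ell}$ to $\Delta_\ell$, and the dataset had at most $n_t+n$ points at that time. At the heights where Algorithm~\ref{alg:count} is used, Proposition~\ref{prop:count} and \eqref{eq:J} now give
\begin{equation}\label{eq:Delta}
\Delta_\ell\lesssim n4^{-\ell}+\frac{n_t+n}{\sqrt{r_\ell}}+2^{-d\ell}\,\frac{\e n}{L\Lambda}\cdot\frac{\sqrt{r_\ell}\,M_\ell}{\e_\ell}.
\end{equation}

\emph{The case $d\ge3$.} Here $\sqrt{r_\ell}\asymp2^{3\ell/2}$ and $M_\ell/\e_\ell\lesssim(\ell+1)^3L/\e$. By \eqref{eq:Delta},
\[
\Delta_\ell\lesssim(n_t+n)(\ell+1)^32^{-3\ell/2}.
\]
Hence $\sum_\ell2^\ell\Delta_\ell\lesssim n_t+n$.

\emph{The case $d=2$.} For $\ell<\Lambda$ we have $\sqrt{r_\ell}\asymp2^\ell$ and $M_\ell/\e_\ell\lesssim L\Lambda/\e$. So \eqref{eq:Delta} gives $\Delta_\ell\lesssim(n_t+n)2^{-\ell}$. For $\ell\ge\Lambda$ we have $L\le2^\ell$, and Lemma~\ref{lem:binary} gives
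\[
\Delta_\ell\lesssim n4^{-\ell}+4^{-\ell}\,\frac{\e n}L\cdot\frac{M_\ell^{3/2}}{\e_\ell}
\lesssim n4^{-\ell}\sqrt L\,(\ell+1)^{7/2}\le n(\ell+1)^{7/2}2^{-3\ell/2}.
\]
Hence $\sum_\ell2^\ell\Delta_\ell\lesssim\Lambda(n_t+n)$.

In both cases, \eqref{eq:sum} yields \eqref{eq:general}. This proves Theorem~\ref{thm:main}(a). \qed

\subsection{Streams of insertions}\label{sec:insert}
We justify Remark~\ref{rem:insert}. In the model of \cite{HVZ24}, one point is inserted at each time, and neighboring streams differ in the location of one point. For each $k\ge0$, run a separate copy of Algorithm~\ref{alg:main}, with $n=2^k$ and budget $\e/2$, on the points that arrive during $[2^k,2^{k+1})$. Moving a point amounts to two neighboring steps in one copy, so this is $\e$-DP.

At time $t$, mix the latest outputs of the copies in proportion to the numbers of points they have received. These numbers are public. Each copy stays in its first epoch, where $L=2$ and $\Lambda=1$. By \eqref{eq:general} and convexity, the error is
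\[
\lesssim t^{-1}\sum_{2^k\le t}2^k(\e2^k)^{-1/d}\lesssim(\e t)^{-1/d}.
\]
By Lemma~\ref{lem:round}, rounding the mixture to $t$ points adds $O(t^{-1/d})$.

\section{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

\subsection{Clusters with random lifetimes}\label{sec:hard}
Fix an integer $L\ge1$ and a number $0<\beta\le1/16$. Put
\[
H=4^L,\qquad\sigma=\Big\lceil\frac L{16\e}\Big\rceil,\qquad\text{so that}\quad\frac L{16}\le\e\sigma\le\min\Big\{L,\ \frac L{16}+1\Big\}.
\]
There are $H$ rounds. For $0\le j\le L$, the \emph{blocks of level $j$} are the consecutive intervals of $4^j$ rounds that partition $\{1,\dots,H\}$. A block $v$ of positive level has four children $v_1,\dots,v_4$, listed from left to right.

Draw independent labels $\theta_1,\dots,\theta_H\in\{0,\dots,L\}$ with
\[
\P(\theta_s=j)=\beta4^{-j},\qquad1\le j\le L.
\]
If $\theta_s=0$, nothing is inserted in round $s$. If $\theta_s=j\ge1$, a cluster of $\sigma$ items is inserted in round $s$. It stays through the last round of the level-$j$ block containing $s$, and it is deleted in the next round, if there is one. We will also use the label $\infty$ for a cluster that is never deleted.

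Let $S_t$ be the number of items present at the end of round $t$. Then $S_t/\sigma$ is a sum of independent indicators. Each level contributes at most $\beta$ to its mean, so
\begin{equation}\label{eq:mean}
\E S_t\le\beta L\sigma.
\end{equation}

To turn the labels into a stream, give each round $\sigma$ time steps for insertions and $\sigma H$ time steps for deletions. Fill each group of steps from the left, and put $0$ in the unused steps. The stream is valid and has length at most $2\sigma16^L$. Changing a label from $0$ to $\infty$ replaces exactly $\sigma$ zeros by insertions.

\begin{proposition}\label{prop:hard}
Run any $\e$-DP online algorithm on this random stream, and let $\hS_t\in\mathbb R$ be its output at the end of round $t$. Then
\[
\mathcal E:=\frac1H\sum_{t=1}^H\E(\hS_t-S_t)^2\ge c_0\,\beta L\sigma^2,
\]
where $c_0\in(0,1)$ is an absolute constant.
\end{proposition}

\begin{proof}
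Suppose first that $L<32$. Then $\e\sigma\le3$, and $S_1$ takes each of the values $0$ and $\sigma$ with probability at least $\beta/4$. By group privacy,
\[
\P(\hS_1\ge\sigma/2\mid S_1=\sigma)\le e^3\,\P(\hS_1\ge\sigma/2\mid S_1=0).
\]
So for one of the two values, the conditional probability of an error of at least $\sigma/2$ is at least $e^{-3}/2$. Hence $\E(\hS_1-S_1)^2\gtrsim\beta\sigma^2$. This suffices, because $L$ and $H$ are bounded.

Now let $L\ge32$, and suppose for a contradiction that $\mathcal E\le\beta L\sigma^2/512$.

\smallskip
\emph{Step 1: bad blocks.} For $z\in\mathbb R^H$, let $\bar z(v)$ be the average of $z$ over a block $v$. Call a block $v$ of positive level \emph{bad for $z$} if
\[
|\bar z(v_3)-\bar z(v_1)|\ge\sigma/2\quad\text{or}\quad|\bar z(v_4)-\bar z(v_2)|\ge\sigma/2.
\]
For such a block, $\frac14\sum_{a=1}^4(\bar z(v_a)-\bar z(v))^2\ge\sigma^2/32$. The law of total variance gives
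\[
\frac1H\sum_tz_t^2\ \ge\ \sum_{j=1}^L\frac{4^j}H\sum_{v\text{ of level }j}\ \frac14\sum_{a=1}^4(\bar z(v_a)-\bar z(v))^2.
\]
Let $\pi_j$ be the expected fraction of level-$j$ blocks that are bad for $\hS-S$. It follows that
\begin{equation}\label{eq:pi}
\sum_{j=1}^L\pi_j\le\frac{32\,\mathcal E}{\sigma^2}\le\frac{\beta L}{16}.
\end{equation}

\smallskip
\emph{Step 2: a test for the arrival time.} Given $z$, mark two children of every block $v$ of positive level:
\begin{itemize}
\item mark $v_2$ if $\bar z(v_3)-\bar z(v_1)\ge\sigma/2$, and mark $v_4$ otherwise;
\item mark $v_3$ if $\bar z(v_4)-\bar z(v_2)\ge\sigma/2$, and mark $v_1$ otherwise.
\end{itemize}
Checking the four possible positions of $s\in v$ shows the following.
\begin{equation}\label{eq:mark}
\parbox{0.82\textwidth}{If $z=z'+\sigma\one_{[s,H]}$ and $v\ni s$ is not bad for $z'$, then the child of $v$ containing $s$ is marked by $z$.}
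\end{equation}
Say that $z$ \emph{points to $s$} if it marks at least $3L/4$ of the $L$ blocks of levels $0,\dots,L-1$ that contain $s$. For fixed $z$ and uniform $s$, the number of marked blocks containing $s$ is binomial with parameters $L$ and $1/2$. By Hoeffding's inequality, $z$ points to $s$ with probability at most $e^{-L/8}$.

\smallskip
\emph{Step 3: privacy makes the test fail.} Draw the labels $\theta$ and an independent uniform round $s$. Form the \emph{planted stream} by replacing $\theta_s$ with $\infty$. Let $S'$ be its counts, and let $\hS'$ be the outputs of the algorithm on it. The symbols $\theta$ and $S$ continue to refer to the original stream.

The vector $\hS-S$ is independent of $s$. When $\theta_s=0$, the two streams differ by $\sigma$ insertions. Conditioning on $(\theta,s)$ and using group privacy, we obtain
\begin{equation}\label{eq:fail}
\P\big(\theta_s=0\text{ and }\hS'-S\text{ points to }s\big)\le e^{\e\sigma}e^{-L/8}\le e^{1-L/16}\le e^{-1}.
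\end{equation}

\smallskip
\emph{Step 4: accuracy makes the test succeed.} Fix a block $v$ of level $j\ge1$ and a round $s\in v$. Until the end of $v$, the planted stream coincides with the stream in which $\theta_s$ is set to $j$. The algorithm is online and the labels are independent. Hence, for this fixed $s$,
\[
\P(v\text{ is bad for }\hS'-S')=\P(B_v\mid\theta_s=j),\qquad B_v:=\{v\text{ is bad for }\hS-S\}.
\]
Let $N_v$ be the number of rounds in $v$ with label $j$. We have $N_v\one_{B_v}\le\one_{B_v}+N_v(N_v-1)$ and $\E N_v(N_v-1)\le\beta^2$. Therefore
\[
4^{-j}\sum_{s\in v}\P(B_v\mid\theta_s=j)=\frac{\E[N_v\one_{B_v}]}\beta\le\frac{\P(B_v)}\beta+\beta.
\]

Now let $s$ be uniform again. Average the last bound over $v$, sum over $j$, and use \eqref{eq:pi}. The expected number of blocks that contain $s$ and are bad for $\hS'-S'$ is at most
\[
\frac1\beta\sum_j\pi_j+\beta L\le\frac L8.
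\]
So with probability at least $1/2$, there are at most $L/4$ such blocks. Also $\P(\theta_s\ne0)\le\beta/3\le1/48$. When $\theta_s=0$, we have $\hS'-S=(\hS'-S')+\sigma\one_{[s,H]}$. By \eqref{eq:mark}, the event in \eqref{eq:fail} has probability at least $\frac12-\frac1{48}>e^{-1}$. This is a contradiction.
\end{proof}

\subsection{From counts to the Wasserstein distance}
Define absolute constants
\[
c_1=\frac{c_0}{16},\qquad R=\frac{10}{c_1},\qquad c_2=\frac{c_1}{2R},\qquad D=\frac{4R^2}{c_2}\ge32.
\]

Suppose first that $\e n<D$. Compare $n$ insertions at one vertex of the cube with $n$ insertions at the opposite vertex. The output laws at time $n$ are within a factor $e^{2D}$ of each other, while the true measures are at distance $1$. So one of the two expected errors is at least $e^{-2D}/2$, and we are done.

Assume now that $\e n\ge D$. Use the construction of Section~\ref{sec:hard} with
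\[
L=\min\Big\{1+\Big\lfloor\log_{16}\frac T{2n}\Big\rfloor,\ \Big\lfloor\frac{\e n}D\Big\rfloor\Big\},\qquad\beta=\frac1{16L}.
\]
Then $L\gtrsim\min(L_T,\e n)$ and $\sigma\le L/\e\le n/D$. Put $m=\lfloor n/(D\sigma)\rfloor\ge1$, so that
\begin{equation}\label{eq:m}
\frac n{2D}\le m\sigma\le\frac nD,\qquad m+1\le\frac{2n}{D\sigma}\le\frac{\e n}L.
\end{equation}
A grid with $\lceil(m+1)^{1/d}\rceil$ points per side contains points $x_0,\dots,x_m\in[0,1]^d$ at mutual distances at least
\[
\rho:=(m+1)^{-1/d}\ge\Big(\frac L{\e n}\Big)^{1/d}.
\]

First insert $n$ points at $x_0$. Then run independent copies of the random stream at the sites $x_1,\dots,x_m$, giving each site its own time steps within each round. The total length is at most $n+2m\sigma16^L\le n+16T/D\le T$.

At the end of round $t$, let $S_{k,t}$ be the count at $x_k$, and let $N_t=n+\sum_{k=1}^mS_{k,t}$. Write $\mu^{(t)}$ for the empirical measure and $\nu^{(t)}$ for the output at that moment. Let $U_k$ be the open ball of radius $\rho/2$ around $x_k$, and define
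\[
\hS_{k,t}=\min\big\{R\sigma,\ (N_t-S_{k,t})\,\nu^{(t)}(U_k)\big\}.
\]
The number $N_t-S_{k,t}$ depends only on the other sites. If we regard their labels as internal randomness, then $\hS_{k,t}$ is the output of an $\e$-DP online algorithm for the stream at site $k$. Proposition~\ref{prop:hard} gives
\begin{equation}\label{eq:L2}
\frac1H\sum_t\E(\hS_{k,t}-S_{k,t})^2\ge c_1\sigma^2.
\end{equation}

We convert this into a bound on first moments, dropping indices for readability. By \eqref{eq:mean}, $S/\sigma$ is a sum of independent indicators with mean at most $1$. Hence $\E S^3\le5\sigma^3$, and
\[
\E\big[S^2\one_{\{S>R\sigma\}}\big]\le5\sigma^2/R=c_1\sigma^2/2.
\]
Since $0\le\hS\le R\sigma$, we have $(\hS-S)^2\le R\sigma|\hS-S|\one_{\{S\le R\sigma\}}+S^2\one_{\{S>R\sigma\}}$. So \eqref{eq:L2} implies
\begin{equation}\label{eq:L1}
\frac1H\sum_t\E\big[|\hS-S|\one_{\{S\le R\sigma\}}\big]\ge c_2\sigma.
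\end{equation}

On the event $S\le R\sigma$, truncation does not increase the error. Since $\mu(\{x_k\})=S/N$, on this event we have
\[
|\hS-S|\le\min\Big\{R\sigma,\ N\,|\nu(U_k)-\mu(\{x_k\})|+\frac{S^2}N\Big\}.
\]
Consequently,
\[
|\hS-S|\one_{\{S\le R\sigma\}}\le2n\,|\nu(U_k)-\mu(\{x_k\})|\one_{\{N\le2n\}}+R\sigma\one_{\{N>2n\}}+\frac{R^2\sigma^2}n.
\]
By Markov's inequality and \eqref{eq:m}, both $\P(N>2n)$ and $\sigma/n$ are at most $1/D$. The last two terms thus have total expectation at most $2R^2\sigma/D=c_2\sigma/2$. Using \eqref{eq:L1} and summing over the sites, we obtain
\begin{equation}\label{eq:sites}
\frac1H\sum_t\E\Big[\one_{\{N_t\le2n\}}\sum_{k=1}^m\big|\nu^{(t)}(U_k)-\mu^{(t)}(\{x_k\})\big|\Big]\ge\frac{c_2m\sigma}{4n}\ge\frac{c_2}{8D}.
\end{equation}

Take any coupling of $X\sim\mu^{(t)}$ and $Y\sim\nu^{(t)}$. The sum $\sum_k|\one_{\{X=x_k\}}-\one_{\{Y\in U_k\}}|$ is at most $2$, and it vanishes if $\|X-Y\|_\infty<\rho/2$. So the inner sum in \eqref{eq:sites} is at most $4W_1(\mu^{(t)},\nu^{(t)})/\rho$. Hence there are a round $t$ and a realization of the labels for which $n\le N_t\le2n$ and
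\[
\E W_1(\mu^{(t)},\nu^{(t)})\ge\frac{c_2\,\rho}{32D}\gtrsim\min\Big\{1,\Big(\frac{L_T}{\e n}\Big)^{1/d}\Big\},
\]
where the expectation is over the algorithm alone. This proves Theorem~\ref{thm:main}(b). \qed

\section{Time complexity}\label{sec:time}

We count operations on real numbers, including the sampling of an exponential or uniform variable, at unit cost. An alarm stores one number and uses $O(1)$ operations per round. So Algorithm~\ref{alg:count} needs $O(r\log K)$ memory and time per round. In epoch $i$ of Algorithm~\ref{alg:main}, we have $\log_2K=L+\log_2n$.

There are $2^{d(J-\ell)}$ cubes of height $\ell$, and \eqref{eq:J} gives $2^{d(J-\ell)}r_\ell\lesssim\e n/L$. Since $J\le\log_2n$, the total number of alarms is
\[
\lesssim J\cdot\frac{\e n}L\,(L+\log n)\lesssim\e n\log^2n.
\]
When $d=2$, the Binary Mechanisms need $\sum_\ell4^{J-\ell}\,O(M_\ell)=O(\e n)$ further memory and time.

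The algorithm also keeps the exact count of each cube. The depth $J$ never increases from one epoch to the next, so these counts suffice to start the next epoch. The Consistency and Output steps take $O(dn)$ operations. Each time step therefore costs $O(dn+\e n\log^2n)$ operations.

\appendix

\section{Additional proofs for online counting}\label{sec:app}

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Let $C_1$ be the constant in Proposition~\ref{prop:count}, and put $r=\max\{2^{10},\lceil C_1^2/\alpha^2\rceil\}\asymp\alpha^{-2}$. Let $t_0=0$ and $t_i=2^{2^i}$ for $i\ge1$. During $(t_{i-1},t_i]$, run a fresh copy of Algorithm~\ref{alg:count} with budget $\e/2$, one update per round, and
\[
a_0=S_{t_{i-1}},\qquad H=K=t_i,\qquad M=2^i+\log r.
\]
An update costs $\e/2$ in its own epoch and at most $2^{-i}\e/2$ in each later epoch $i$. So the algorithm is $\e$-DP.

For $t$ in epoch $i$ we have $2^i\lesssim\log(2t)$. If $t>1/\alpha$, then also $\log r\lesssim\log(2t)$, and Proposition~\ref{prop:count} gives the stated bound. At times $t\le1/\alpha$, output $0$ instead. The error is then $S_t\le1/\alpha$, which also satisfies the bound.
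\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
Put $L=\lfloor\log_{32}(\e T)\rfloor$. Since $T\ge32/\e^2$, we have $\e T\ge\max(32,\sqrt T)$. Hence $L\ge1$ and $L\asymp\log T$. The stream of Section~\ref{sec:hard} has length at most
\[
2\sigma16^L\le2L\,16^L/\e\le32^L/\e\le T.
\]
Let $\alpha_0=\sqrt{c_0/8}$, and choose
\[
B=\min\Big\{\frac{c_0}{8\alpha^2},\frac L{16}\Big\},\qquad\beta=\frac BL.
\]
By \eqref{eq:mean} and independence, $\E S_t^2\le(B^2+B)\sigma^2$ at the end of every round. Proposition~\ref{prop:hard} and the assumed accuracy give
\[
c_0B\sigma^2\le2\alpha^2(B+1)B\sigma^2+2A^2\le\frac{c_0}2B\sigma^2+2A^2,
\]
where we used $\alpha^2B\le c_0/8$ and $\alpha^2\le c_0/8$. Therefore
\[
A\gtrsim\sigma\sqrt B\gtrsim\frac L\e\min\Big\{\frac1\alpha,\sqrt L\Big\}.\qedhere
\]
\end{proof}

\end{document}
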